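\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
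\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}

\title{Causal Effect Identification in LiNGAM Models\\ with a Binary Treatment and Arbitrary Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the causal effect of a binary or integer-valued treatment in linear models with independent noises and latent confounders (lvLiNGAM). The known criteria for these models need a linear equation for the treatment, which a confounded binary variable cannot satisfy. We show that no equation for such a treatment $T$ is needed. A single pre-treatment covariate $W$ identifies the effect under any number of confounders and any assignment mechanism, unless the observable function $\E[Te^{isW}]/\E[e^{isW}]$ is a trigonometric series with frequencies in finitely many arithmetic progressions. The covariate may be confounded and may affect the outcome directly. The graph is unknown, and the noises only need characteristic functions without zeros. We also give complete graphical criteria for unknown and for known graphs, and an estimator that is consistent without knowledge of the number of confounders.
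\end{abstract}

\section{Introduction}
Many interventions in medicine and public policy are yes-or-no decisions: a patient receives a drug, or a worker enters a training program. In observational data the decision depends on circumstances that the analyst does not see, through a rule that the analyst does not know. Its effect can then be recovered only under assumptions on the rest of the system.

Linear structural equation models with independent noises are a powerful assumption of this kind. Starting from the linear non-Gaussian acyclic model (LiNGAM) of \citet{shimizu} and its latent variable version, lvLiNGAM \citep{hoyer08}, \citet{source} characterized the effects that are generically identifiable. One consequence is that a single proxy can stand in for any number of latent confounders. Proximal methods, in contrast, need proxies as rich as the confounders.

This theory does not reach binary treatments. A sum of two independent non-constant variables takes at least three values, so a binary variable in a LiNGAM cannot have a parent. The obstacle lies at the center of the method. The effect is read from the column of the mixing matrix that belongs to the additive noise of the treatment, and without a linear treatment equation this column does not exist.

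In this paper we remove the treatment equation and use only that the treatment $T$ is an integer. If two candidate effects differ by $d$, the untreated outcomes that they imply differ by $dT$. They are therefore \emph{equal modulo $d$}, whatever the assignment rule. This turns identification into a problem of independent component analysis (ICA) on a cylinder, in which the assignment no longer appears. We show that any ambiguity in that problem forces a rigid periodic pattern on the observed joint law of the treatment and a covariate.

\subsection{Contribution}
\begin{itemize}
\item We prove that one covariate identifies the effect of an arbitrarily assigned integer-valued treatment, outside an explicit and observable exception (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The result needs no instrument, overlap, non-Gaussianity or genericity, and no bound on the number of confounders.
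\item We give necessary and sufficient graphical criteria. One holds for generic assignments when the graph is unknown (Theorem~\ref{thm:unknown}). The other holds for \emph{all} assignments whose mean depends on the covariates when the graph is known (Theorem~\ref{thm:known}).
\item We show that the exception occurs, and that neither integrality nor the condition on the noises can be dropped. For generic assignments we also treat several arms and random effects (Section~\ref{sec:limits}).
\item We construct a confidence set that is valid for every assignment, and a consistent estimator, which is generically $\sqrt n$-consistent under a rank condition (Section~\ref{sec:est}).
\end{itemize}

\section{Problem Definition}
\subsection{Notation}
Let $\GG$ be a directed acyclic graph (DAG) whose nodes are an observed treatment $T$, a set $\OO$ of other observed variables, and a set $\LL$ of latent variables. We write $\pa(\cdot)$ and $\ch(\cdot)$ for parents and children, and count each node among its own descendants. As in \citet{source}, $\GG$ is canonical: latent nodes have no parents and at least two children.

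An \emph{ICA law of order $k$} is the law of $\mathbf c+\sum_{j=1}^k\bb_jZ_j$, where $\mathbf c,\bb_j$ are fixed vectors and the $Z_j$ are independent real random variables with arbitrary laws. We denote this class by $\II_k$ and put $\II=\bigcup_k\II_k$. Linear maps preserve these classes. A characteristic function is \emph{zero-free} if it has no real zero. Its logarithm is then the continuous one that vanishes at the origin. Finally, $\Delta_\tau f(s)=f(s+\tau)-f(s)$.

\subsection{Model}
Let the noises $N_u$, $u\in\OO\cup\LL\cup\{T\}$, be independent. The latent variables are $\mathbf V_l=\mathbf N_l$. The vector $\X=\mathbf V_o$ and the treatment satisfy
\begin{equation}\label{eq:model}
\X=\mA_{o,o}\X+\mA_{o,l}\mathbf V_l+\mathbf a\,T+\mathbf N_o,
\qquad T=g(\mathbf V_{\pa(T)},N_T).
\end{equation}
The coefficients are supported on the edges of $\GG$, and the \emph{assignment} $g$ is any measurable function with values in $\Z$. With $\mB_o=(\mI-\mA_{o,o})^{-1}$,
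\begin{equation}\label{eq:reduced}
\X=\X^0+\bbeta\,T,\qquad \X^0=\sum_{u\in\OO\cup\LL}\bb_uN_u,\qquad \bbeta=\mB_o\mathbf a,
\end{equation}
where the $\bb_u$ are the columns of the mixing matrix $[\mB_o,\ \mB_o\mA_{o,l}]$. Under $\mathrm{do}(T=t)$ the observed vector is $\X^0+\bbeta t$. Thus $\bbeta$ is the vector of total causal effects of $T$. For an outcome $Y\in\OO$ we write $Y=Y^0+\beta_YT$.

We are given a possibly empty set $\PP\subseteq\OO$ of pre-treatment \emph{covariates}. It contains the observed parents of $T$, and all parents of its nodes lie in $\PP\cup\LL$. In particular $\bbeta_\PP=0$. Outcomes are taken from $\OO\setminus\PP$.

\begin{assumption}\label{ass}
$\E|T|<\infty$, and each $N_u$, $u\in\OO\cup\LL$, has a zero-free characteristic function.
\end{assumption}

We impose this on the true model throughout, but not on competing models. Every infinitely divisible law has a zero-free characteristic function. Examples are the Gaussian, Laplace, exponential, gamma, logistic, Student and stable laws.

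\subsection{Identifiability}
Call $\tilde\bbeta$ \emph{compatible} if $\tilde\bbeta_\PP=0$ and $\X-\tilde\bbeta T$ has an ICA law. By \eqref{eq:reduced}, every model \eqref{eq:model} with covariates $\PP$ that generates the observed law has a compatible effect vector, whatever its graph and its number of latent nodes. The effect on $Y$ is \emph{identifiable without knowledge of the graph} if $\tilde\beta_Y=\beta_Y$ for all compatible $\tilde\bbeta$. It is \emph{identifiable with knowledge of the graph} if all models on $\GG$ that generate the observed law have the same $\beta_Y$.

A statement holds for \emph{generic coefficients} if it holds outside a Lebesgue null set of pairs $(\mA_{o,o},\mA_{o,l})$. A binary assignment is described by its propensity $\eta(v)=\Pr(T=1\mid \mathbf V_{\pa(T)}=v)$. In statements about generic assignments we take $\eta$ in the Banach space $C_b$ of bounded continuous real functions, where propensities form a set with nonempty interior. A subset of a Banach space is \emph{negligible} if it is covered by countably many closed sets, each of which meets all translates of some finite-dimensional subspace in Lebesgue null sets. Such a set is meager, and it is shy in the sense of \citet{hunt}. A statement holds for \emph{generic assignments} if, with coefficients and noises fixed, it holds for all propensities outside a negligible set.

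\section{Main Results on Causal Effect Identification}
Sections~\ref{sec:unknown} and~\ref{sec:known} treat unknown and known graphs. Section~\ref{sec:examples} gives examples, Section~\ref{sec:limits} examines the assumptions, and Section~\ref{sec:est} turns to estimation. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Identification with an Unknown Graph}\label{sec:unknown}
For a random variable $W$ with zero-free characteristic function, define the \emph{profile}
\[
\rho_W(s)=\frac{\E[Te^{isW}]}{\E[e^{isW}]},\qquad s\in\R .
\]
It is constant if and only if $\E[T\mid W]$ is constant. For binary $T$ this means that $T$ and $W$ are independent. Dependence alone does not quite identify the effect.

\begin{example}\label{ex:move}
Let $T\sim\mathrm{Bernoulli}(1/3)$ be independent of three independent Laplace variables $L,E,N_Y$. Put $W=L+(E+T)$ and $Y^0=L+N_Y$. Then also $W=(L+T)+E$ and $Y^0+T=(L+T)+N_Y$, so $\beta_Y-1$ is compatible. The treatment is a discrete summand of one noise and has been moved to another. Here $\rho_W(s)=e^{is}/(2+e^{is})$ is periodic.
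\end{example}

\begin{definition}
A continuous function $\rho$ of polynomial growth is \emph{arithmetic} if its Fourier transform is a locally finite combination of point masses on $\lambda_1\Z\cup\dots\cup\lambda_r\Z$, for some $\lambda_1,\dots,\lambda_r>0$.
\end{definition}

The basic examples are finite sums of continuous periodic functions, including constants. Our main result says that every failure of identification leaves this signature.

\begin{theorem}[Integer shifts of ICA laws]\label{thm:main}
Let $(W,U)$ have an ICA law with zero-free characteristic function. Let $T$ be any integrable integer-valued random variable on the same probability space. If $(W,U+dT)$ has an ICA law for some $d\neq0$, then $\rho_W$ is arithmetic.
\end{theorem}

Taking $U=Y^0$ and $d=\beta_Y-\tilde\beta_Y$ for each outcome gives the following.

\begin{corollary}[Total causal effect]\label{cor:main}
If some covariate $W$, or some linear combination of covariates, has a non-arithmetic profile, then $\bbeta$ is identifiable without knowledge of the graph.
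\end{corollary}

The condition involves only the observed pair $(W,T)$. Theorem~\ref{thm:main} places no restriction on the dependence between $T$ and the noises. The corollary therefore also holds when units select treatment on their own untreated outcome, or deterministically. It uses the linear part of the model only through $\X^0\in\II$, so it allows cycles among the linear equations as well. The next lemma gives a convenient test.

\begin{lemma}\label{lem:test}
A non-constant function is not arithmetic if it, or one of its derivatives, has a finite limit at $+\infty$.
\end{lemma}

For generic assignments we can determine all compatible vectors, even when there is no covariate.

\begin{theorem}[Graphical criterion]\label{thm:unknown}
Let $T$ be binary, and let the noises be atomless and integrable. For generic assignments, $\bbeta-\dd$ with $\dd\neq0$ is compatible if and only if
\begin{equation}\label{eq:line}
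\dd_\PP=0\qquad\text{and}\qquad \bb_u\in\R\dd\quad\text{for all }u\in\pa(T).
\end{equation}
Suppose the coefficients are also generic, and put $C=\ch(\pa(T))\cap\OO$. The effect on $Y$ fails to be identifiable without knowledge of the graph if and only if $\pa(T)=\emptyset$ or all of the following hold:
\begin{enumerate}
\item[(a)] $\pa(T)\subseteq\LL$ and $C\cap\PP=\emptyset$;
\item[(b)] $|\pa(T)|=1$ or $|C|=1$;
\item[(c)] $Y$ is a descendant of a node in $C$.
\end{enumerate}
\end{theorem}

In every failing case the competing effect is realized by a model \eqref{eq:model}. The case $\pa(T)=\emptyset$ appears because, without the graph, a randomized treatment cannot be told from a copy of a binary confounder.

\subsection{Identification with a Known Graph}\label{sec:known}
Knowledge of the graph can remove the arithmetic exception, apart from constant profiles. We use this knowledge only for the linear part of the model. Accordingly, let $\PP\neq\emptyset$, $\pa(T)=\PP\cup\LL$ and $\ch(T)=\OO\setminus\PP$.

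Call an assignment \emph{relevant} if $\E[T\mid\X_\PP]$ is not constant. Call a noise \emph{purely non-Gaussian} if it is atomless and its characteristic function satisfies $\log|\varphi(s)|=o(s^2)$ as $s\to\infty$. For an infinitely divisible law, the last condition says that there is no Gaussian part.

\begin{theorem}[All relevant assignments]\label{thm:known}
The following are equivalent.
\begin{enumerate}
\item[(i)] Outside a Lebesgue null set of coefficients, the effect on $Y$ is identifiable with knowledge of the graph for all purely non-Gaussian noises and all relevant assignments.
\item[(ii)] No latent node has both exactly one child in $\PP$ and a directed path to $Y$ that avoids $\PP\cup\{T\}$.
\end{enumerate}
\end{theorem}

The criteria of Theorems~\ref{thm:unknown} and~\ref{thm:known} can each be certified by one graph search, in time linear in the size of $\GG$.

\subsection{Examples}\label{sec:examples}
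\begin{enumerate}
\item \textbf{One Proxy.} Let any number of latent variables point to $W$, $T$ and $Y$, and allow all edges $W\to T$, $W\to Y$ and $T\to Y$, as in \citet[Fig.~2]{source}. Suppose the true noises are Laplace or exponential, and the true assignment is a logit or probit model in $W$ and the confounders. Then $\rho_W$ has a limit at infinity (Appendix~\ref{app:examples}). So the effect is identifiable as soon as $T$ and $W$ are dependent. The analyst need not know the noise laws, the link function or the number of confounders.

\item \textbf{Two Proxies.} Let two covariates be children of every confounder. By Theorem~\ref{thm:known}, for generic coefficients and purely non-Gaussian noises, every relevant assignment gives identification. The number of confounders may be arbitrarily large.

\item \textbf{Longitudinal Data.} In \citet[Fig.~3]{source}, the outcome $Y_t$ depends linearly on the current treatment $T_t$, on covariates and on time-varying confounders. Let the $T_t$ be binary and chosen by any policy, which may use the hidden variables and the whole past. For each covariate $W$, the pair $(W,Y_t-\beta_tT_t)$ has an ICA law. Theorem~\ref{thm:main} therefore applies to each $\beta_t$ separately, with no parallel trends assumption.

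\item \textbf{No Covariates.} Let two latent variables point to $T$, $Y_1$ and $Y_2$, and let $T$ point to both outcomes. With a linear treatment, neither effect is identifiable even if the graph is known, because the columns of $N_T$ and of a confounder can be exchanged. With a binary treatment and generic coefficients and assignment, Theorem~\ref{thm:unknown} identifies both effects without the graph.
\end{enumerate}

\subsection{Limits and Extensions}\label{sec:limits}
\begin{proposition}\label{prop:limits}
In each of the following cases there is a triple $(W,U,T)$ such that both $(W,U)$ and $(W,U+T)$ have ICA laws.
\begin{enumerate}
\item[(a)] $T$ is binary, $(W,U)$ has a zero-free characteristic function, and $\rho_W(s)=q+\sum_{j=1}^r\varepsilon_je^{i\lambda_js}$. Here $q\in(0,1)$ and $\lambda_j\in\R$ are arbitrary, and the $\varepsilon_j$ are any sufficiently small real numbers.
\item[(b)] $T$ is binary, $\rho_W$ is not arithmetic, and $U$ is uniform.
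\item[(c)] $T\in\{0,1,\sqrt2\}$, $(W,U)$ has a zero-free characteristic function, and $\rho_W$ is not arithmetic.
\end{enumerate}
\end{proposition}

Thus any finite set of frequencies occurs in the exception, and Theorem~\ref{thm:main} needs both zero-freeness and integrality. By (c), it cannot extend to three arms with unrelated effects. Such failures are nevertheless negligible under the following condition on a covariate $W$ and an outcome $Y$.

\begin{assumption}\label{ass:rank}
The noises are atomless and integrable, and $T$ has two latent parents whose columns, restricted to $(W,Y)$, are linearly independent.
\end{assumption}

\begin{theorem}[Several arms and random effects]\label{thm:arms}
Let $T\in\{0,\dots,m\}$ have propensities $(\eta_1,\dots,\eta_m)\in C_b^m$. Let $Y=Y^0+\beta_T$, where $\beta_0=0$ and $(\beta_1,\dots,\beta_m)$ is an integrable random vector independent of $(W,Y^0,T)$. Under Assumption~\ref{ass:rank} and for generic assignments, the average effects $\E\beta_a$ are the same in all representations of the law of $(W,T,Y)$ in this form with $(W,Y^0)\in\II$.
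\end{theorem}

\subsection{Estimation}\label{sec:est}
Let $T$ be binary and $W$ a covariate. Let $F_b$ be the characteristic function of $(W,Y-bT)$, and $\hat F_b$ its empirical version from $n$ independent observations. Let $\|\cdot\|$ be the $L^2$ norm for the standard Gaussian measure on $\R^2$. Identifying laws with their characteristic functions, put
\[
Q_k(b)=\inf_{M\in\II_k}\|\hat F_b-M\| .
\]
Let $\hat k$ be the least $k\geq1$ with $\min_{|b|\le k}Q_k(b)\le n^{-1/4}$. Let $\hat\beta$ be the smallest minimizer of $Q_{\hat k}$ on $[-\hat k,\hat k]$, or $0$ if there is no such $k$.

\begin{theorem}\label{thm:est}
\begin{enumerate}
\item[(a)] If $(W,Y^0)\in\II_k$, then $\{b:Q_k(b)\le(n\alpha)^{-1/2}\}$ contains $\beta_Y$ with probability at least $1-\alpha$, for every $n$ and every assignment.
\item[(b)] If $\rho_W$ is not arithmetic, then $\hat\beta\to\beta_Y$ in probability.
\item[(c)] Under Assumption~\ref{ass:rank} and for generic assignments, $\hat\beta-\beta_Y=O_P(n^{-1/2})$.
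\end{enumerate}
\end{theorem}

Parts (a) and (b) need no moments. Part (a) holds whether or not the effect is identifiable, so it can be used without deciding whether $\rho_W$ is arithmetic.

\section{Related Work}
Identification in lvLiNGAM rests on overcomplete ICA \citep{eriksson,hoyer08,saleh}. The closest results are the criteria of \citet{source} and the single-proxy estimators of \citet{kivva} and \citet{cumulants}. \citet{boush} and \citet{dai} allow cycles, and the latter also allow arbitrary latent structure. \citet{shuai} use one Gaussian covariate with Gaussian confounders. In all of these works the treatment is linear in its parents with an independent additive noise. \citet{general} allow nonlinear confounding, but their criterion identifies no effect when all variables share a confounder.

Methods that leave the assignment unrestricted usually bound the dimension of the confounder by that of its measurements. This applies to proximal inference \citep{kuroki,miao}, to the panel model of \citet{ishimaru}, and to \citet{vollmer}, who also assume that the proxy mechanism is known. \citet{tchetgen} and \citet{park} instead require the proxy to be independent of the treatment given the untreated outcome. Econometric work on binary treatments uses factor models with a selection equation \citep{carneiro,khan}, heteroscedasticity \citep{lewbel}, or assumptions on selection at extreme outcomes \citep{dhault}. Several of these approaches allow more general outcome equations than ours. We keep the linear outcome and the independent confounders of lvLiNGAM, and in return we need none of the restrictions just listed.

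Several of our tools are classical. Finite differences of log-characteristic functions are the method of \citet{klr}, developed for groups such as the cylinder by \citet{feldman}. That a random shift preserves a law on shift-invariant events is the elementary half of shift-coupling \citep{thorisson}. Proposition~\ref{prop:limits}(c) uses the B\'ezout identity behind multichannel deconvolution \citep{berenstein}. Genericity over mechanisms follows the spirit of \citet{hoyer09}, and the confidence set inverts a test as in \citet{anderson}. To our knowledge, Theorem~\ref{thm:main} and the use of reduction modulo the effect for identification are new.

\section{Conclusions}
We showed that an integer-valued treatment needs no structural equation in lvLiNGAM. Apart from an explicit periodic exception, one confounded covariate identifies its effect under any number of confounders. We close with three open directions.

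\textbf{\emph{Computation and Uniformity.}} Our estimator minimizes over a nonparametric class, and its rate is pointwise. Efficient algorithms and minimax rates over assignments remain to be found.

\textbf{\emph{Selection on Gains.}} Corollary~\ref{cor:main} assumes a constant effect, as lvLiNGAM does. Theorem~\ref{thm:arms} allows only heterogeneity that is independent of selection. Effects that vary with the confounders are not covered.

\textbf{\emph{Several Treatments.}} For three or more arms we show that the exceptional assignments are negligible, but we do not describe them.

\appendix
\section{Notions of Analysis}
The \emph{spectrum} of a function of polynomial growth is the support of its Fourier transform, normalized so that $e^{i\lambda s}$ has spectrum $\{\lambda\}$. A function with spectrum in $\{\lambda\}$ is a polynomial times $e^{i\lambda s}$.

\begin{lemma}\label{lem:growth}
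Let $D=\Delta_{\tau_1}\cdots\Delta_{\tau_r}$ with all $\tau_j>0$. Every continuous solution of $Df=0$ satisfies
\[
|f(s)|\le C_D(1+|s|)^r\max_{[0,\tau_1+\dots+\tau_r]}|f|,
\]
and its spectrum lies in the closed discrete set $\Lambda_D=\bigcup_j(2\pi/\tau_j)\Z$. Every arithmetic function solves an equation of this form.
\end{lemma}
\begin{proof}
The bound is trivial for $r=0$. For the induction step, apply it to $\Delta_{\tau_r}f$ and sum along a progression of step $\tau_r$ from $[0,\tau_r]$ to $s$. The operator $D$ multiplies the Fourier transform by $\prod_j(e^{i\tau_j\lambda}-1)$, whose zero set is $\Lambda_D$. This gives the claim on the spectrum. It also shows that $D$ annihilates an arithmetic function when $\tau_j=2\pi/\lambda_j$.
\end{proof}

\begin{lemma}[\citealp{klr}]\label{lem:ridge}
Let $\alpha_1,\dots,\alpha_r$ be nonzero, pairwise non-proportional vectors, and let $f_j$ be continuous. If $\sum_jf_j(\alpha_j\cdot s)$ is constant, then every $f_j$ is a polynomial.
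\end{lemma}
\begin{proof}
For each $j'\ne j$ take a difference along a vector orthogonal to $\alpha_{j'}$ but not to $\alpha_j$, and take one more along $\alpha_j$. This gives $\Delta_{\tau_1}\cdots\Delta_{\tau_r}f_j=0$ for all $\tau_1,\dots,\tau_r$. So the $r$th distributional derivative of $f_j$ vanishes.
\end{proof}

\begin{lemma}\label{lem:onto}
Let $Z$ have independent atomless coordinates. Let $\omega_1,\dots,\omega_r$ be nonzero vectors with $\omega_j\neq\pm\omega_{j'}$ for $j\ne j'$. Then $\eta\mapsto(\E[\eta(Z)e^{i\omega_j\cdot Z}])_j$ maps $C_b$ onto $\CC^r$.
\end{lemma}
\begin{proof}
Otherwise there is $z\neq0$ such that $f(x)=\operatorname{Re}\sum_jz_je^{i\omega_j\cdot x}$ satisfies $\E[\eta(Z)f(Z)]=0$ for all $\eta$. Then $f$ vanishes on the support of $Z$, which is a product of uncountable sets. Being analytic, $f$ vanishes identically. This contradicts the linear independence of the characters $e^{\pm i\omega_j\cdot x}$.
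\end{proof}

Let $\mathcal B$ be a real Banach space and $K\subseteq\R^q$ an open set. A \emph{test} is an equation $p(\ell(\kappa,\eta))=0$. Here $p$ is a nonzero polynomial on some $\CC^r$, and $\ell:K\times\mathcal B\to\CC^r$ is continuous, affine in $\eta$ and $C^1$ in $\kappa$.

\begin{lemma}\label{lem:generic}
Consider a family of tests. Suppose that for all $\kappa_0\in K$ and $M\geq1$ it contains $M$ tests for which $\eta\mapsto(\ell_1,\dots,\ell_M)(\kappa_0,\eta)$ is onto. Then the set of $\eta$ that pass all tests at some common $\kappa\in K$ is negligible.
\end{lemma}
\begin{proof}
Fix $\kappa_0$, take $M>q$, and put $\ell=(\ell_1,\dots,\ell_M)$. Choose a finite-dimensional subspace $E$ on which the linear part of $\ell(\kappa_0,\cdot)$ is bijective. It remains bijective for $\kappa$ in a closed ball $K_0\subset K$ around $\kappa_0$. The set $S$ of $\eta$ that pass these $M$ tests at some $\kappa\in K_0$ is closed.

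For fixed $\eta_0$, the equation $\ell(\kappa,\eta_0+e)=z$ has a unique solution $e(\kappa,z)\in E$, which is $C^1$ in $(\kappa,z)$. The product $\mathcal Z$ of the zero sets of $p_1,\dots,p_M$ is a finite union of manifolds of real codimension at least $2M>q$. Hence $(S-\eta_0)\cap E=e(K_0\times\mathcal Z)$ is null. Countably many balls $K_0$ cover $K$.
\end{proof}

\section{Proofs and Lemmas}\label{app:proofs}
In any ICA representation we may absorb the constant vector by adding degenerate components.

\subsection{Proofs of Section~\ref{sec:unknown}}
The first lemma allows a vector $W$, with $sW$ read as an inner product.

\begin{lemma}\label{lem:cylinder}
Let $T$ be integrable and integer-valued. Let $F$ and $\tilde F$ be the characteristic functions of $(W,U)$ and $(W,U+T)$. Suppose that $F$ is zero-free and $\tilde F/F=r(t)e^{H(s,t)}$ with $H$ continuous. Put $K_t(s)=H(s,t)-H(0,t)$. Then
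\begin{gather}
K_t\equiv0\quad\text{for all }t\in2\pi\Z,\label{eq:lattice}\\
K_t/(it)\to\rho_W-\rho_W(0)\quad\text{locally uniformly as }t\to0.\label{eq:derivative}
\end{gather}
\end{lemma}
\begin{proof}
We have $\tilde F(s,t)-F(s,t)=\E[e^{i(sW+tU)}(e^{itT}-1)]$. This vanishes for $t\in2\pi\Z$, so $e^{K_t}\equiv1$ for such $t$. Continuity and $K_t(0)=0$ give \eqref{eq:lattice}.

By dominated convergence the same difference is $it\,\E[Te^{isW}]+o(t)$, uniformly in $s$. Hence $\tilde F/F=1+it\rho_W(s)+o(t)$ locally uniformly. Dividing by the value at $s=0$ gives $e^{K_t}=1+it(\rho_W-\rho_W(0))+o(t)$. Since $K_t\to K_0=0$ locally uniformly, \eqref{eq:derivative} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Dividing $U$ by $d$, we may assume $d=1$. In both ICA representations, rescale each nonzero column to $(0,1)$ or $(1,c)$ and merge components with equal columns. After adding factors equal to one, there are distinct slopes $c_1,\dots,c_m$ with
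\[
F(s,t)=\varphi_0(t)\prod_{j=1}^m\varphi_j(s+c_jt),\qquad
\tilde F(s,t)=\tilde\varphi_0(t)\prod_{j=1}^m\tilde\varphi_j(s+c_jt).
\]
Since $\tilde F(s,0)=F(s,0)\ne0$, all $\varphi_j$ and $\tilde\varphi_j$ with $j\ge1$ are zero-free. So Lemma~\ref{lem:cylinder} applies with
\[
H(s,t)=\sum_{j=1}^mh_j(s+c_jt),\qquad h_j=\log\tilde\varphi_j-\log\varphi_j .
\]

\emph{Step 1: a difference equation.} By \eqref{eq:lattice}, $\sum_jh_j(s+c_jt)=H(0,t)$ on the group $\R\times2\pi\Z$. A difference along its element $(-2\pi c_{j'},2\pi)$ removes the term $j'$ and acts on $h_j$ as $\Delta_{2\pi(c_j-c_{j'})}$. A difference along $(1,0)$ removes the right side. Applying these for all $j'\neq j$ shows that every $h_j$ is annihilated by
\[
D=\Delta_1\prod_{j<j'}\Delta_{2\pi|c_j-c_{j'}|}.
\]
Therefore $D$ annihilates every $K_t$ and, by \eqref{eq:derivative}, also $\rho_W$. By Lemma~\ref{lem:growth}, all these functions have polynomial growth and spectrum in $\Lambda_D$. The same lemma bounds $K_t/t$ by one polynomial for all small $t\neq0$. It remains to show that the Fourier transform of $\rho_W$ contains no derivatives of point masses.

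\emph{Step 2: isolating a frequency.} Fix $\lambda\in\Lambda_D$. Let $\chi$ be a Schwartz function whose Fourier transform has compact support, equals $1$ near $\lambda$, and vanishes near the other points of $\Lambda_D$. Then $\chi*h_j(s)=p_j(s)e^{i\lambda s}$ for polynomials $p_j$. By \eqref{eq:derivative} and dominated convergence,
\begin{equation}\label{eq:project}
\chi*(\rho_W-\rho_W(0))=\lim_{t\to0}\frac{\chi*K_t}{it}.
\end{equation}
We must show that this function is a constant multiple of $e^{i\lambda s}$.

\emph{Step 3: $\lambda=0$.} Here $\chi*K_t(s)=\sum_jp_j(s+c_jt)-H(0,t)$. Its derivative in $s$ is a polynomial in $(s,t)$ that vanishes for $t\in2\pi\Z$, hence everywhere. So \eqref{eq:project} is constant.

\emph{Step 4: $\lambda\neq0$.} As $0\in\Lambda_D$, convolution with $\chi$ removes constants. Thus
\begin{equation}\label{eq:frequency}
\chi*K_t(s)=e^{i\lambda s}\sum_jp_j(s+c_jt)e^{i\lambda c_jt}.
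\end{equation}
Put $z_j=e^{2\pi i\lambda c_j}$. By \eqref{eq:lattice}, $\sum_jp_j(s+2\pi kc_j)z_j^k=0$ for all $k\in\Z$. The sequences $k\mapsto k^nz^k$ are linearly independent for distinct pairs $(n,z)$ with $z\ne0$. Hence, for each $z$, the polynomial $\sum_{j:z_j=z}p_j(s+c_jt)$ vanishes identically. Summing over $z$ and differentiating at $t=0$ gives $\sum_jc_jp_j'=0$. So $\sum_jc_jp_j$ is a constant $q$. The derivative of \eqref{eq:frequency} at $t=0$ is then $i\lambda qe^{i\lambda s}$, and \eqref{eq:project} equals $\lambda qe^{i\lambda s}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $\rho$ be arithmetic with $\rho^{(n)}\to c$, and put $f=\rho^{(n)}-c$. By Lemma~\ref{lem:growth}, $\Delta_{\tau_1}\cdots\Delta_{\tau_r}f=0$ for some $\tau_j>0$. So $\Delta_{\tau_2}\cdots\Delta_{\tau_r}f$ is periodic and tends to zero, hence vanishes. Repeating this gives $f=0$, so $\rho$ is a polynomial. Its Fourier transform is a multiple of a point mass, so $\rho$ is constant.
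\end{proof}

\begin{lemma}\label{lem:genericprofile}
Let $T$ be binary, and let the noises be atomless and integrable. For generic assignments, $\rho_W$ is non-arithmetic simultaneously for every observed parent $W$ of $T$ and for every $W=\theta\cdot\X^0$ with $\theta\cdot\bb_l\neq0$ for some latent parent $l$ of $T$.
\end{lemma}
\begin{proof}
Fix a latent parent $l$ and $r\geq1$. Let $\kappa=(\theta,\tau)$ range over $\theta\cdot\bb_l\ne0$ and $\tau\in(0,\infty)^r$. For each $s>0$ take the test $\Delta_{\tau_1}\cdots\Delta_{\tau_r}\rho_{\theta\cdot\X^0}(s)=0$. Its left side is linear in $\eta$, and it is $C^1$ in $\kappa$ because the noises are integrable. If $\eta$ depends only on $V_l$, independence gives
\[
\rho_{\theta\cdot\X^0}(s)=\frac{\E[\eta(V_l)e^{is(\theta\cdot\bb_l)V_l}]}{\E[e^{is(\theta\cdot\bb_l)V_l}]} .
\]
By Lemma~\ref{lem:onto}, its values at finitely many positive points can be prescribed freely. Tests at widely spaced $s$ are nonzero combinations of disjoint sets of such values. So Lemma~\ref{lem:generic} applies.

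For an observed parent $W$, which is atomless, argue in the same way with $\kappa=\tau$ and with $\eta$ depending only on $W$. Take the union over $r$ and over the parents, and use the last claim of Lemma~\ref{lem:growth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Suppose \eqref{eq:line} holds. Then $T$ has no observed parent $w$, since $[\bb_w]_w=1$ and $d_w=0$. Write $\bb_l=c_l\dd$ for $l\in\pa(T)$. Then
\[
\X^0+\dd T=\dd\tilde L+\sum_{u\notin\pa(T)}\bb_uN_u,\qquad \tilde L=T+\sum_{l\in\pa(T)}c_lN_l,
\]
and $(\tilde L,T)$ is independent of the remaining noises. So $\bbeta-\dd$ is compatible. To realize it in \eqref{eq:model}, replace $\pa(T)$ by one latent node $\tilde L$ with coefficients $(\mI-\mA_{o,o})\dd$, draw $T$ from its conditional law given $\tilde L$, and put $\tilde{\mathbf a}=(\mI-\mA_{o,o})(\bbeta-\dd)$.

Conversely, let $\bbeta-\dd$ be compatible with $\dd\ne0$, so that $\dd_\PP=0$. Suppose $\bb_u\notin\R\dd$ for a parent $u$. If $u$ is observed, let $\theta$ be its coordinate vector. If $u$ is latent, choose $\theta\perp\dd$ with $\theta\cdot\bb_u\neq0$. In both cases $\theta\cdot\dd=0$. Choose $\xi$ with $\xi\cdot\dd=1$. Both $(\theta\cdot\X^0,\xi\cdot\X^0)$ and $(\theta\cdot\X^0,\xi\cdot\X^0+T)$ have ICA laws. For generic assignments this contradicts Theorem~\ref{thm:main} and Lemma~\ref{lem:genericprofile}.

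If $\pa(T)=\emptyset$, every $\dd$ vanishing on $\PP$ satisfies \eqref{eq:line}. Otherwise, for generic coefficients, a solution with $d_Y\ne0$ exists exactly when the columns of the parents vanish on $\PP$, span a line, and are nonzero at $Y$. For latent $l$, the vector $(\mI-\mA_{o,o})\bb_l$ has free entries on the nonempty set $\ch(l)\cap\OO$ and zeros elsewhere. So these three conditions are (a), (b) and (c).
\end{proof}

\subsection{Proofs of Section~\ref{sec:known}}
\begin{proof}[Proof of Theorem~\ref{thm:known}]
We first note that if $\psi$ is the log-characteristic function of a purely non-Gaussian variable, then
\begin{equation}\label{eq:nonpoly}
\Delta_c\psi\text{ is not a polynomial for any }c\neq0 .
\end{equation}
Otherwise $\psi$ is a polynomial plus a continuous periodic function. As $\operatorname{Re}\psi$ is even and $o(s^2)$, it is then bounded. But by Wiener's theorem the mean value of $|e^{\psi}|^2$ is the sum of the squared masses of the atoms, which is zero.

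\emph{(ii)$\Rightarrow$(i).} Consider any model on $\GG$. Let $l$ be a latent node whose only child in $\PP$ is $w$. By (ii), every path from $l$ to $\PP\cup\{Y\}$ that avoids $T$ meets $\PP$, and hence starts with $l\to w$. So $\bb_l$ is a multiple of $\bb_w$ on $\PP\cup\{Y\}$, and we merge $N_l$ into $N_w$. This gives
\begin{equation}\label{eq:merged}
(\X_\PP,Y^0)=(0,Z_0)+\sum_{j\in J}(\alpha_j,\gamma_j)Z_j,\qquad
J=\PP\cup\{l\in\LL:|\ch(l)\cap\PP|\ge2\},
\end{equation}
with independent $Z_j$. In the true model each $Z_j$, $j\in J$, is purely non-Gaussian. Each $(\mI-\mA_{\PP,\PP})\alpha_j$ is a coordinate vector or has at least two free entries. So for generic coefficients the $\alpha_j$ are nonzero and pairwise non-proportional.

Suppose that a second model on $\GG$ generates the same law and has $d=\beta_Y-\tilde\beta_Y\neq0$. Rescale $Y$ so that $d=1$. Then $(\X_\PP,Y^0+T)$ has a representation \eqref{eq:merged} with the same $J$, which we mark with tildes. Components with $\tilde\alpha_j\ne0$ have zero-free characteristic functions, because $\X_\PP$ does. Write $\psi_j,\tilde\psi_j$ for the logarithms.

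Compare the two representations of $\X_\PP$. No $\psi_j$ is a polynomial, so by Lemma~\ref{lem:ridge} each $\alpha_j$ is proportional to some nonzero $\tilde\alpha_{j'}$. By counting, this matching is a bijection. After relabeling and rescaling, $\tilde\alpha_j=\alpha_j$. Lemma~\ref{lem:cylinder} now applies with
\[
H(s,t)=\sum_{j\in J}\bigl[\tilde\psi_j(\alpha_j\cdot s+\tilde\gamma_jt)-\psi_j(\alpha_j\cdot s+\gamma_jt)\bigr].
\]
Use \eqref{eq:lattice} and Lemma~\ref{lem:ridge} at $t=0$ and $t=2\pi$. Both $\tilde\psi_j-\psi_j$ and $\tilde\psi_j(\cdot+2\pi\tilde\gamma_j)-\psi_j(\cdot+2\pi\gamma_j)$ are polynomials. So $\Delta_{2\pi(\tilde\gamma_j-\gamma_j)}\psi_j$ is a polynomial, and $\tilde\gamma_j=\gamma_j$ by \eqref{eq:nonpoly}. Thus $H$ is a polynomial, and \eqref{eq:lattice} forces $K_t\equiv0$ for all $t$. By \eqref{eq:derivative}, $\E[(T-\E T)e^{is\cdot\X_\PP}]=0$ for all $s$. The assignment is therefore not relevant.

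\emph{(i)$\Rightarrow$(ii).} Let $l$ violate (ii), let $w$ be its child in $\PP$, and let $c$ be the coefficient of $l\to w$. For generic coefficients, $\dd=\bb_l/c-\bb_w$ satisfies $\dd_\PP=0$ and $d_Y\neq0$. Indeed, $cd_Y$ is the sum of the monomials of the paths from $l$ to $Y$ that avoid $\PP\cup\{T\}$.

Take independent Laplace variables $E_u$ and an independent $T\sim\mathrm{Bernoulli}(1/3)$. In the first model put $N_w=E_w+T$ and use the effect $\bbeta$. In the second put $N_l=E_l+T/c$ and use the effect $\bbeta-\dd$. All other noises equal $E_u$. Both models give
\[
\X=\sum_u\bb_uE_u+(\bb_w+\bbeta)T .
\]
In each model $T$ can be drawn from its conditional law given $N_w$ or $N_l$, respectively, and these are functions of $\mathbf V_{\pa(T)}$. The vector $(\mI-\mA_{o,o})(\bbeta-\dd)$ vanishes on $\PP$, so both are models on $\GG$. All noises are purely non-Gaussian with zero-free characteristic functions. The assignment is relevant because $\operatorname{Cov}(T,X_w)\neq0$.
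\end{proof}

\subsection{Proofs of Sections~\ref{sec:examples} and~\ref{sec:limits}}\label{app:examples}
\begin{proof}[The limit of the profile in the one-proxy example]
Write $W=\sum_{j=1}^m\alpha_jN_j$ with all $\alpha_j\ne0$ and standard exponential or Laplace $N_j$. Let $f$ be their joint density and $h=\E[T\mid N_1,\dots,N_m]$. For a logit or probit assignment, $h$ has bounded derivatives of all orders. Put $\mathcal D_j=1+\partial_j$ for an exponential noise and $\mathcal D_j=1-\partial_j^2$ for a Laplace noise, so that $\mathcal D_j$ maps the density of $N_j$ to $\delta_0$. Then
\[
\rho_W(s)=\int e^{is\alpha\cdot x}\,d\mu(x),\qquad \mu=\mathcal D_1\cdots\mathcal D_m(hf).
\]
By the product rule, $\mu$ is $h(0)\delta_0$ plus finite measures that have densities on coordinate subspaces of positive dimension. The Riemann--Lebesgue lemma gives $\rho_W(s)\to h(0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
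(a) Let $(W,U)=(E,E')+\sum_j(\lambda_j,1)E_j$ with independent standard Laplace variables. Let $f$ be its density and $F$ its characteristic function. Both $f$ and the Laplace density satisfy $f(x-y)\le e^{|y|_1}f(x)$. Hence $|f*\sigma|\le\|\sigma\|_*f$ for signed measures $\sigma$, where $\|\sigma\|_*=\int e^{|y|_1}d|\sigma|$ is a Banach algebra norm.

Put $z=e^{it}-1$ and $a=\sum_j\varepsilon_je^{i\lambda_js}$. The series
\[
\hat\sigma=q+(1+qz)\sum_{n\ge1}z^{n-1}a^n/n!
\]
is the transform of a real measure $\sigma$, and $\|\sigma-q\delta_0\|_*\to0$ as $\varepsilon\to0$. So for small $\varepsilon$ we may set $\Pr(T=1\mid W,U)=(f*\sigma)/f$. Then $\rho_W(s)=\hat\sigma(s,0)=q+a$. The characteristic function of $(W,U+T)$ is $F\,(1+z\hat\sigma)=F\,(1+qz)e^{za}$, and
\[
za=\sum_j\varepsilon_j(e^{i(\lambda_js+t)}-1)-\sum_j\varepsilon_j(e^{i\lambda_js}-1).
\]
Thus the law of $E'$ is convolved with a Bernoulli law. The laws of $E$ and the $E_j$ are convolved with real measures of mass one that are $\|\cdot\|_*$-close to $\delta_0$, so they remain probability laws. Hence $(W,U+T)\in\II$.

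(b) Let $L_0$ have density $2(1-x)$ on $[0,1]$. Its characteristic function $\varphi(s)=2(1+is-e^{is})/s^2$ has nonzero imaginary part for $s\ne0$, and $\varphi'/\varphi\to0$ at infinity. So $\E[L_0e^{isL_0}]/\varphi(s)$ tends to zero and is nonzero at $s=0$. It is not arithmetic by Lemma~\ref{lem:test}.

Let $W=L_0+E$ with $E$ Laplace, let $U$ be uniform on $[0,1]$, with $L_0,E,U$ independent, and put $T=\mathbf 1\{U<L_0\}$. Given $L_0$, the variable $U+T$ is uniform on $[L_0,L_0+1]$. So $U+T=L_0+U'$ with $U'$ independent of $(L_0,E)$. Since $\E[T\mid L_0]=L_0$, the profile is the function just considered.

(c) Let $L=\varepsilon L_0$ and $W=L+E$. Let $U$ be independent of $(L,E)$ with characteristic function $\phi(t)=e^{-|t|-t^2}$. Its density satisfies $f(y)\ge c/(1+y^2)$. Put $a_1=1$, $a_2=\sqrt2$, $z_j=e^{ia_jt}-1$, $S=|z_1|^2+|z_2|^2$ and $\zeta=1+(z_1+z_2)/3$.

We have $|n\sqrt2-n'|\geq1/(4n)$ for integers $n\ge1$ and $n'$, and so $S(t)\ge c'/t^2$ for $|t|\ge1$. Near zero, $S(t)/t^2$ is smooth and positive. Hence, for $x\in[0,1]$,
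\[
\chi_{j,x}(t)=e^{-t^2}\zeta(t)\,(e^{ixt}-1)\,\overline{z_j(t)}/S(t)
\]
is a Hermitian Schwartz function with all seminorms $O(x)$. So $e^{-|t|}\chi_{j,x}$ is the transform of a real function $f_{j,x}$, which is a Cauchy density convolved with a Schwartz function. In particular $|f_{j,x}|\le Cxf$.

For small $\varepsilon$, let $T=a_j$ with probability $1/3+f_{j,L}(U)/f(U)$ given $(L,E,U)$, and $T=0$ otherwise. Then
\[
\E[e^{it(U+T)}\mid L=x]=\phi+\sum_{j=1}^2z_j\bigl(\phi/3+e^{-|t|}\chi_{j,x}\bigr)=\phi\,\zeta\,e^{ixt}.
\]
So again $U+T=L+U'$ with $U'$ independent of $(L,E)$. Finally, $\chi_{j,x}(0)=xa_j/3$ gives $\E[T\mid L]=(1+\sqrt2)/3+L$. As in (b), the profile is not arithmetic.
\end{proof}

Under Assumption~\ref{ass:rank} we use the following consequence of Lemma~\ref{lem:onto}. It is obtained by letting $\eta$ depend only on the two latent parents.
\begin{quote}
$(\ast)$ The values of $\E[\eta(\mathbf V_{\pa(T)})e^{i(sW+tY^0)}]$ at finitely many distinct points $(s,t)$ with $t>0$ can be prescribed freely by a choice of $\eta\in C_b$.
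\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:arms}]
Put $G_a(s,t)=\E[\mathbf 1\{T=a\}e^{i(sW+tY^0)}]$. Suppose a second representation has $\E\tilde\beta_{a_0}\neq\E\beta_{a_0}$. Let $q_a=\E e^{it\beta_a}/\E e^{it\tilde\beta_a}$, which is defined near zero. Then $q_0=1$, and $q_{a_0}\ne1$ on some interval $(0,\varepsilon)$. Equality of the observed laws shows that the second ICA law satisfies $\tilde F=\sum_aq_a(t)G_a(s,t)$ for small $t$.

Write $\tilde F(y)=\prod_{j=1}^k\tilde\varphi_j(\tilde\bb_j\cdot y)$. Choose $v_j\perp\tilde\bb_j$ of length $3^{-j}\varepsilon/2$. For $I\subseteq\{1,\dots,k\}$ the points $y_I=(s,\varepsilon/2)+\sum_{j\in I}v_j$ are distinct. Their second coordinates $t_I$ lie in $(0,\varepsilon)$ and do not depend on $s$. Adding $j$ to $I$ or removing it does not change $\tilde\bb_j\cdot y_I$. Therefore
\begin{equation}\label{eq:cube}
\prod_{|I|\text{ even}}\ell_I-\prod_{|I|\text{ odd}}\ell_I=0,\qquad
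\ell_I=G_0(y_I)+\sum_{a\geq1}q_{a,I}G_a(y_I),
\end{equation}
for all $s$, where $q_{a,I}=q_a(t_I)$.

Regard \eqref{eq:cube} as a family of tests indexed by $s$. The parameter is $\kappa=(\varepsilon,(v_j),(q_{a,I}))$. It ranges over the open set where the $y_I$ are distinct, all $t_I>0$, and all $q_{a_0,I}\neq1$. Adding $\eta$ to $\eta_{a_0}$ changes $\ell_I$ by $q_{a_0,I}-1$ times the expectation in $(\ast)$ at $y_I$. So tests at widely spaced $s$ satisfy the hypothesis of Lemma~\ref{lem:generic}. Take the union over $k$ and $a_0$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:est}}
\begin{lemma}\label{lem:closed}
Let $M_n\in\II_k$ and $\|M_n-F\|\to0$ for a characteristic function $F$. Then $F\in\II_k$, and a subsequence converges to $F$ locally uniformly.
\end{lemma}
\begin{proof}
A subsequence converges almost everywhere. By the truncation inequality and dominated convergence it is tight. So it converges weakly to $F$, and hence locally uniformly. Write $M_n$ as the law of $\mathbf c_n+\sum_j\bb_{n,j}Z_{n,j}$ with unit vectors $\bb_{n,j}$. The factors of a tight sequence of convolutions are tight after suitable shifts \citep[Thm.~III.2.2]{partha}. We may thus assume that the $Z_{n,j}$ are tight, and then $\mathbf c_n$ is bounded. Passing to limits along a subsequence gives $F\in\II_k$.
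\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Write $\beta=\beta_Y$ and $F=F_\beta$.

(a) We have $\E Q_k(\beta)^2\le\E\|\hat F_\beta-F\|^2\le1/n$. Apply Markov's inequality.

(b) Splitting according to $T$ gives $\hat F_b-F_b=e_0+e^{-ibt}e_1$, where $e_0,e_1$ do not depend on $b$ and $\E\|e_a\|^2\le1/n$. Let $q_k(b)=\inf_{M\in\II_k}\|F_b-M\|$, which is continuous in $b$. Then
\[
\sup_{k,b}|Q_k(b)-q_k(b)|=O_P(n^{-1/2}).
\]
By Lemma~\ref{lem:closed} and Theorem~\ref{thm:main}, $q_k(b)=0$ exactly when $b=\beta$ and $F\in\II_k$. Let $k$ be the least positive integer with $|\beta|\le k$ and $F\in\II_k$. For $k'<k$ we have $\min_{|b|\le k'}q_{k'}(b)>0$. Hence $\Pr(\hat k=k)\to1$ and $q_k(\hat\beta)=O_P(n^{-1/2})$. Compactness of $[-k,k]$ gives consistency.

(c) One of the two latent parents has a nonzero entry at $W$. So by Lemma~\ref{lem:genericprofile}, part (b) applies for generic assignments. It remains to show that generically $\liminf_{b\to\beta}q_k(b)/|b-\beta|>0$.

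Suppose instead that $d_n\to0$ and $M_n\in\II_k$ satisfy $\|F_{\beta-d_n}-M_n\|=o(|d_n|)$. Put $R(s,t)=\E[Te^{i(sW+tY^0)}]/F(s,t)$. Since $F_{\beta-d}=F\,(1+(e^{idt}-1)R)$, we get $(M_n/F-1)/d_n\to itR$ in $L^2_{\rm loc}$. Along a subsequence, $M_n/F\to1$ locally uniformly by Lemma~\ref{lem:closed}. So on every disc around the origin,
\[
(\log M_n-\log F)/d_n\to itR\quad\text{in }L^2 .
\]
The left side is a sum of $r=2k+1$ functions, each of one linear form. It is therefore annihilated by a product of $r$ derivatives along unit vectors, which do not depend on the disc. Along a further subsequence these vectors converge to some $v_1,\dots,v_r$, and $\partial_{v_1}\cdots\partial_{v_r}(tR)=0$ as a distribution. Integrating along the $v_j$ gives
\[
\Delta_{v_1}\cdots\Delta_{v_r}(tR)(y)=0\qquad\text{for all }y\in\R^2 .
\]
Regard these as tests indexed by $y$, with $\kappa=(v_1,\dots,v_r)\in(\R^2\setminus\{0\})^r$. For $y$ high in the upper half-plane, the left side is a nonzero combination of finitely many values of $R$ in that half-plane. For widely spaced $y$ these sets of points are disjoint. By $(\ast)$ and Lemma~\ref{lem:generic}, the assignments that pass all tests at some $\kappa$ form a negligible set.
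\end{proof}

\end{document}
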